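# The Price of Changing Bids in Repeated First-Price Auctions with Unknown Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bidder takes part in $T$ first-price auctions and learns an item's value only by winning it. Cesa-Bianchi, Cesari, Colomboni, Fusco and Leonardi (STOC 2024) showed how the minimax regret depends on what the auctioneer discloses. We determine how much of their guarantees survives when the bid may change only $S$ times. Our bounds cover all sixteen of their settings and are tight up to logarithmic factors, for a fixed small smoothness parameter and for $S$ between order $\log T$ and $T$.

Against a smooth oblivious adversary, the regret is $\tilde\Theta(T/S^{1/3})$ if only the winning bid is disclosed. The known $T^{2/3}$ rate thus needs a nearly linear number of changes, and a unit cost per change raises it to $T^{3/4}$. If the highest competing bid is always disclosed, the regret is $\tilde\Theta(\sqrt T+T/S)$, as under full feedback. This rests on an algorithm for $K$ ordered actions with one-sided feedback whose regret plus number of switches is $O(\sqrt T\log(KT))$.

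## 1 Introduction

Advertisers often set one bid for a campaign and revise it occasionally, since a revision may need an approval or a call to a rate-limited interface. This conflicts with learning. An advertiser who does not know what impressions are worth has to experiment, and standard learning algorithms may experiment with a new bid in every auction.

We study this conflict in the model of Cesa-Bianchi, Cesari, Colomboni, Fusco and Leonardi [1], with one added constraint.

> **Online Bidding Protocol with $S$ Changes**
>
> For $t=1,\dots,T$:
> 1. The environment fixes a hidden valuation $V_t$ and a hidden highest competing bid $M_t$.
> 2. The learner bids $B_t$ and earns $\mathrm{Util}_t(B_t)=(V_t-B_t)\,\mathbb I\{B_t\ge M_t\}$.
> 3. The learner receives feedback $Z_t$.
>
> The number of changes, $C_T=\sum_{t=2}^T\mathbb I\{B_t\ne B_{t-1}\}$, is limited to $S$.

Without the constraint, [1] shows that the regret against the best fixed bid is of order $\sqrt T$, $T^{2/3}$ or $T$, up to logarithms. Which rate applies depends on the environment and on the auction's *transparency*. A transparent auction always discloses $M_t$, whereas a semi-transparent one discloses only the winning bid. We ask how far the algorithms of [1] can be improved in the number of bid changes, and what each further saving costs in regret.

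### 1.1 Overview of Our Results

Let $\ell=\lfloor\log_2T\rfloor+1$. Table 1 gives the minimax regret, up to logarithmic factors, for fixed smoothness $\sigma\in(0,1/66]$ and $16\ell\le S\le T$. Adversaries are oblivious, and the learner knows $T$, $S$ and $\sigma$.

| Feedback | i.i.d., smooth | i.i.d., general | Adversarial, smooth | Adversarial, general |
|---|---|---|---|---|
| Full | $\sqrt T$ | $\sqrt T$ | $\sqrt T+T/S$ | $T$ |
| Transparent | $\sqrt T$ | $\sqrt T$ | $\sqrt T+T/S$ | $T$ |
| Semi-transparent | $T^{2/3}+T/S$ | $T^{2/3}+T/S$ | $T/S^{1/3}$ | $T$ |
| Bandit | $T^{2/3}+T/S$ | $T$ | $T/S^{1/3}$ | $T$ |

*Table 1. The linear lower bounds, and the lower bounds $\sqrt T$ and $T^{2/3}$ in the i.i.d. columns, come from [1, Theorems 1, 3, 5, 8]. Everything else is proved here.*

**Stochastic i.i.d. settings**

- With full or transparent feedback, $O(\log T)$ changes suffice for the unconstrained rate (Theorem 3).
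- With semi-transparent feedback, or bandit feedback and smoothness, the unconstrained rate takes $\tilde\Theta(T^{1/3})$ changes (Theorems 1 and 2).

**Smooth adversarial settings**

- With semi-transparent or bandit feedback, the unconstrained rate takes $\tilde\Theta(T)$ changes. Every polynomial saving causes a polynomial loss in regret (Theorems 4 and 5).
- With full or transparent feedback, the unconstrained rate takes $\tilde\Theta(\sqrt T)$ changes (Theorems 6 and 7).

The two smooth columns have the same rates in [1], and a budget separates them. Transparency also becomes more valuable. With $\sqrt T$ changes against a smooth adversary, the regret is of order $\sqrt T$ in a transparent auction and $T^{5/6}$ in a semi-transparent one. If each change costs one unit instead, the two rates are $\sqrt T$ and $T^{3/4}$ (Corollary 1).

### 1.2 Technical Challenges

The main results are Theorems 5 and 6. Theorems 1, 3 and 4 adapt standard algorithms.

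**The feedback model.** Transparent feedback is one-sided: a bid reveals the utility of all lower bids. Running the algorithm of [1] on $S$ batches gives regret $\tilde O(T/\sqrt S)$, which is $T^{2/3}$ once changes are paid for. The loss comes from the variance term of exponential weights, which is quadratic in the batch length.

Our algorithm earns this term back. A simple race between two bids collects their average reward plus a bonus that is quadratic in the difference between their totals (Lemma 4). Half of the batches estimate rewards, and the other half run races.

**The number of bids.** Discretization produces $K=T^{\Omega(1)}$ bids, so even a bound of $\sqrt{KT}$ would give only $T^{2/3}$. The difficulty lies with high bids of small weight, which are rarely observed. We divide each batch dyadically, and give a group of bids of weight $2^{-k}$ a random interval covering a $2^{-k}$ fraction of the batch. The estimates then stay bounded, and the races cancel their variance at every scale simultaneously.

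**Lower bounds.** We use one family of smooth distributions, in which $M_t$ is uniform and the expected utility has a plateau. The valuations can raise the whole plateau or add a small peak to it. At a single bid, semi-transparent feedback cannot distinguish these two effects. Letting the plateau's height drift at all time scales then makes information about the peak proportional to the number of bid changes, up to logarithms.

### 1.3 Related Work

**Auctions with unknown valuations.** Weed, Perchet and Rigollet [2] studied second-price auctions, and Feng, Podimata and Syrgkanis [3] treated more general formats. We take the model, and the idea of using sampled competing bids as a grid, from [1]. Wen, Han and Zhou [4] consider contextual values that are treatment effects. None of these works constrains bid changes.

**Limited switching.** With full information, switching costs preserve the $\sqrt T$ rate [5]. Altschuler and Talwar [6] give the trade-off with a switching budget, and Theorem 7 adapts their lower bound. For bandits, batching gives $T^{2/3}$ [7], which Dekel, Ding, Koren and Peres [8] proved nearly optimal. Theorem 5 uses their multi-scale random walk and their way of charging information to switches. Our part is its realization by smooth auctions with semi-transparent feedback. Elimination with few switches is standard in stochastic problems [9].

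**Feedback graphs with switching costs.** General algorithms with regret of order $T^{2/3}$ appear in [10, 11]. The closest work is by Cesa-Bianchi, Cesari, Colomboni, Esposito, Fusco and Koren [12], who characterize the graphs for which switching costs preserve the $\sqrt T$ rate. We therefore claim nothing new for a fixed number of actions. Auctions need a bound that is logarithmic in $K$ and holds across budgets. Proposition 1 supplies one without using [12]; we have not compared it with the dependence on $K$ obtained there.

As we recall it, the two-action case was settled by Cesari and Colomboni [13], by inspecting the informative action at random times and leaving it once it falls behind. The probe in our race is a rule of this kind. The quadratic identity behind Lemma 4 is in the spirit of pathwise Doob inequalities [14].

## 2 The Learning Model

Valuations and bids lie in $[0,1]$. An environment is a process $(V_t,M_t)_{t\le T}$ that is independent of the learner's randomization. The regret of an algorithm in an environment is

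$$
R_T=\sup_{b\in[0,1]}\mathbb E\Big[\sum_{t=1}^T\big(\mathrm{Util}_t(b)-\mathrm{Util}_t(B_t)\big)\Big].
$$

An algorithm is *$S$-limited* if $\mathbb E[C_T]\le S$ in every environment under consideration. Our lower bounds apply to all such algorithms, and our algorithms satisfy $C_T\le S$ surely. Throughout, $T\ge4$, and $S\ge1$ is an integer. The notation $O(\cdot)$ hides only universal constants.

**The environments.** An environment is *i.i.d.* if the pairs $(V_t,M_t)$ are i.i.d., and *adversarial* if they are arbitrary. It is *$\sigma$-smooth* if each pair has a density bounded by $1/\sigma$ on $[0,1]^2$.

**The feedback.** The learner always knows whether it won. From most to least informative, it also sees:

- *Full:* $V_t$ and $M_t$.
- *Transparent:* $M_t$, and $V_t$ after a win.
- *Semi-transparent:* $V_t$ after a win, and $M_t$ after a loss.
- *Bandit:* $V_t$ after a win.

Upper bounds extend to richer feedback, and lower bounds extend to poorer feedback.

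For $x\le b$, the definition of the utility gives

$$
\mathrm{Util}_t(b)-\mathrm{Util}_t(x)\le\mathbb I\{x<M_t\le b\}.\tag{1}
$$

In a $\sigma$-smooth environment, restricting the benchmark to the grid $\mathcal X_K=\{0,1/K,\dots,(K-1)/K\}$ therefore costs at most $T/(\sigma K)$.

## 3 The Stochastic i.i.d. Setting

In this section we write $u(b)=\mathbb E[\mathrm{Util}_t(b)]$.

### 3.1 I.I.D. – Semi-Transparent/Bandit Feedback

#### 3.1.1 A $T^{2/3}+T/S$ Upper Bound

With semi-transparent feedback, bidding $0$ reveals $M_t$, because a win means $M_t=0$. Doing so for $K-1$ rounds costs regret at most $K-1$ and yields a good grid.

**Lemma 1.** *Let $\mathcal X=\{0,M_1,\dots,M_{K-1}\}$. For every $b$, $\mathbb E[u(b)-\max_{x\in\mathcal X}u(x)]\le1/K$.*

*Proof.* Let $x$ be the largest point of $\mathcal X$ not exceeding $b$. By (1), the left side is at most $\mathbb P[x<M_K\le b]$. On this event, $M_K$ is the unique largest among those of $M_1,\dots,M_K$ that are at most $b$. At most one index has this property, so exchangeability gives the claim. ∎

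**Lemma 2.** *Fix at most $K\le T$ bids in an i.i.d. environment. Over at most $T$ rounds, the regret against the best of them can be made:*

1. *$O(\sqrt{KT\log T})$ with bandit feedback and fewer than $K\ell$ changes;*
2. *$O(\sqrt{T\log T})$ with transparent feedback and fewer than $\ell$ changes.*

*Proof.* Initially all bids are active. In epoch $e=1,2,\dots$, collect $2^e$ fresh utility samples for each active bid. With bandit feedback, post each active bid $2^e$ times in a row. With transparent feedback, post only the highest active bid $2^e$ times. Then discard the bids whose empirical mean is more than $2\varepsilon_e$ below the best, where $\varepsilon_e=\sqrt{8\cdot2^{-e}\ln T}$. At most $\ell$ epochs begin, which bounds the number of changes.

By Hoeffding's inequality and a union bound, with probability at least $1-2T^{-2}$ all means computed in each epoch $e$ are accurate to within $\varepsilon_e$. On this event the best bid survives, and every bid active in epoch $e$ has gap at most $4\varepsilon_{e-1}$.

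In case 2, the regret is thus $O(\sum_{e\le\ell}2^e\varepsilon_{e-1})=O(\sqrt{T\log T})$. In case 1, a bid posted $n$ times, last in epoch $e$, has $n\le2^{e+1}$. It contributes $O(\sqrt{n\log T})$, and Cauchy–Schwarz concludes the proof. ∎

**Theorem 1.** *Let $S\ge\ell$. In i.i.d. environments with semi-transparent feedback, some algorithm has $C_T\le S$ and*

$$
R_T=O\big(T^{2/3}\sqrt{\log T}+T\log T/S\big).
$$

*In $\sigma$-smooth i.i.d. environments with bandit feedback, the same holds with the bound multiplied by $1/\sigma$.*

*Proof.* Let $K=\min\{\lfloor S/\ell\rfloor,\lceil T^{1/3}\rceil\}$. For the first claim, build the grid of Lemma 1 and apply Lemma 2(1). This uses at most $K\ell\le S$ changes and has regret $O(K+T/K+\sqrt{KT\log T})$. For the second claim, use the grid $\mathcal X_K$ instead. ∎

#### 3.1.2 A $T/S$ Lower Bound

We now define the distributions used in all our lower bounds. Let $|w|\le1/36$. Let $\phi\colon[0,1]\to\mathbb R$ be piecewise linear and $\frac1{12}$-Lipschitz, zero on $[0,\frac16]$ and constant on $[\frac13,1]$. Put

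$$
g(m)=\begin{cases}\frac12+6w,& m<\frac16,\\[2pt] 2m+\phi'(m),&\frac16\le m<\frac13,\\[2pt] \frac23,& m\ge\frac13,\end{cases}
$$

so that $\frac14\le g\le\frac34$. Under $\mu_{w,\phi}$, the competing bid $M$ is uniform on $[0,1]$. Given $M=m$, the valuation is uniform on $[\frac12,1]$ with probability $2g(m)-\frac12$, and uniform on $[0,\frac12)$ otherwise. Hence $\mathbb E[V\mid M]=g(M)$.

**Lemma 3.** *The distribution $\mu_{w,\phi}$ is $\frac12$-smooth, and:*

1. *The expected utility of $b$ is $u_w(b)+\phi(b)$, where $u_w\le\frac1{18}+w$ with equality on $[\frac16,\frac13]$.*
2. *There is a probability kernel $\kappa$, independent of $w$ and $\phi$, such that the semi-transparent feedback at $b$ has law $\kappa(b,\,w+\phi(b))$.*

*Proof.* The density is at most $2$. The expected utility is $\int_0^bg-b^2$. After subtracting $\phi$, its derivative is nonnegative below $\frac16$, zero on $(\frac16,\frac13)$ and nonpositive above $\frac13$. Its value at $\frac16$ is $\frac1{18}+w$. This proves (1).

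The bid $b$ loses with probability $1-b$, and then the learner sees a uniform point of $(b,1]$. Writing $y=w+\phi(b)$, it wins with $V\ge\frac12$ with probability

$$
2\int_0^bg-\frac b2=2\big(u_0(b)+b^2+\min\{6b,1\}\,y\big)-\frac b2 .
$$

With the remaining probability it wins with $V<\frac12$. In either case $V$ is uniform on the corresponding half of $[0,1]$. This defines $\kappa(b,y)$. We extend it to all real $y$ by clipping the displayed probability to $[0,b]$. ∎

For an integer $N\ge1$, split $[\frac16,\frac13]$ into $N$ equal cells with interiors $I_1,\dots,I_N$. Define

$$
\phi_0=0,\qquad\phi_j(b)=\tfrac1{12}\operatorname{dist}\big(b,[0,1]\setminus I_j\big),\qquad\Delta=\max\phi_j=\frac1{144N}.
$$

Under $\mu_{w,\phi_j}$, whatever $w$ is, the midpoint of $I_j$ is optimal and beats every bid outside $I_j$ by at least $\Delta$.

**Theorem 2.** *Let $\sigma\le\frac12$. With semi-transparent feedback, every $S$-limited algorithm has $R_T\ge T/(576(S+1))$ in some $\sigma$-smooth i.i.d. environment.*

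*Proof.* Take $N=2(S+1)$. Under $\mu_{0,\phi_0}$, the algorithm visits at most $S+1$ cells in expectation. So some $I_j$ is never visited with probability at least $\frac12$. By Lemma 3(2), the runs under $\mu_{0,\phi_0}$ and $\mu_{0,\phi_j}$ have the same law up to the first bid in $I_j$. The regret under $\mu_{0,\phi_j}$ is therefore at least $\Delta T/2$. ∎

### 3.2 I.I.D. – Transparent/Full Feedback

**Theorem 3.** *In i.i.d. environments with transparent feedback, some algorithm has $C_T\le\ell$ and $R_T=O(\sqrt{T\log T})$.*

*Proof.* Build the grid of Lemma 1 with $K=\lceil\sqrt T\rceil$, and apply Lemma 2(2). ∎

## 4 The Adversarial Setting

Without smoothness, regret is linear even with full feedback and unlimited changes [1, Theorem 8]. We therefore consider smooth adversaries.

### 4.1 Smooth – Semi-Transparent/Bandit Feedback

#### 4.1.1 A $T/S^{1/3}$ Upper Bound

We use the following guarantee of Poly INF [15, Theorem 11]. With $K$ arms, $n$ rounds and rewards in $[0,1]$ fixed in advance, its expected regret is $O(\sqrt{Kn})$.

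**Theorem 4.** *Let $S\le T$. In $\sigma$-smooth adversarial environments with bandit feedback, some algorithm has $C_T\le S$ and $R_T=O\big(T/(\sigma S^{1/3})\big)$.*

*Proof.* Divide time into at most $S$ batches of length at most $\lceil T/S\rceil\le2T/S$. Run Poly INF on $\mathcal X_K$, with one decision per batch and batch utilities rescaled to $[0,1]$. The regret is $O\big((T/S)\sqrt{KS}\big)+T/(\sigma K)$. Take $K=\lceil S^{1/3}\rceil$. ∎

#### 4.1.2 A $T/S^{1/3}$ Lower Bound

Batching is optimal up to a logarithm, even if the winning bid is disclosed and the competing bids are known to be i.i.d. uniform.

**Theorem 5.** *Let $\sigma\le\frac12$. With semi-transparent feedback, every $S$-limited algorithm has*

$$
R_T\ge\frac{T}{2304\,\ell\,(S+2)^{1/3}}
$$

*in some $\sigma$-smooth adversarial environment.*

*Proof.* Let $N=\lceil\ell(S+2)^{1/3}\rceil$. Since $\ell\ge3$, we have $N\ge4$. For $\mathbf w\in[-\frac1{36},\frac1{36}]^T$ and $0\le j\le N$, let $\mathcal E(\mathbf w,j)$ be the environment with independent rounds in which round $t$ has law $\mu_{w_t,\phi_j}$. Let $T_j$ count the bids in $I_j$. For $j\ge1$, the regret in $\mathcal E(\mathbf w,j)$ is at least $\Delta\,\mathbb E[T-T_j]$.

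*The drift.* Following [8], let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Set

$$
W_0=0,\qquad W_t=W_{\rho(t)}+\xi_t,
$$

where the $\xi_t$ are independent $\mathcal N(0,\gamma^2)$ variables and $\gamma=1/(72\ell)$. Each $W_t$ is a sum of at most $\ell$ of them, so $\mathbb P[|W_t|>\frac1{36}]\le2e^{-2\ell}$. Since $T<2^\ell$ and $\ell\ge3$, the event $G=\{\max_t|W_t|\le\frac1{36}\}$ satisfies

$$
\mathbb P[G^c]\le2Te^{-2\ell}\le1/T .
$$

*An auxiliary experiment.* Under $\mathbb Q_j$, we draw $W$ and run the algorithm on simulated feedback. After the bid $B_t$, we set $Y_t=W_t+\phi_j(B_t)$ and draw $Z_t\sim\kappa(B_t,Y_t)$. By Lemma 3(2), conditionally on any $W$ in $G$, this is exactly a run in $\mathcal E(W,j)$. Writing $\mathbb E_j$ for expectation under $\mathbb Q_j$, we get

$$
\mathbb E_0[C_T]\le S+T\,\mathbb P[G^c]\le S+1.\tag{2}
$$

*Information comes from changes.* Let $\mathrm{KL}_j$ be the divergence from the law of the transcript $(B_t,Y_t,Z_t)_{t\le T}$ under $\mathbb Q_0$ to its law under $\mathbb Q_j$. Set $B_0=Y_0=0$. Given the past and $B_t$, under $\mathbb Q_j$,

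$$
Y_t\sim\mathcal N\big(Y_{\rho(t)}+\phi_j(B_t)-\phi_j(B_{\rho(t)}),\ \gamma^2\big).
$$

The conditional laws of $B_t$ and $Z_t$ do not depend on $j$. The chain rule gives

$$
\mathrm{KL}_j=\frac1{2\gamma^2}\sum_{t=1}^T\mathbb E_0\Big[\big(\phi_j(B_t)-\phi_j(B_{\rho(t)})\big)^2\Big].
$$

The $\phi_j$ are nonzero on disjoint sets, so $\sum_j(\phi_j(b)-\phi_j(b'))^2\le2\Delta^2\,\mathbb I\{b\ne b'\}$.

If $B_t\ne B_{\rho(t)}$, then $(\rho(t),t]$ contains a round $r$ with $B_r\ne B_{r-1}$. There are at most $C_T+1$ such rounds. Each lies in at most $\ell$ of the intervals $(\rho(t),t]$, since these are distinct dyadic intervals with at most $\ell$ possible lengths. Using (2) and $\Delta/\gamma=\ell/(2N)$,

$$
\sum_{j=1}^N\mathrm{KL}_j\le\frac{\Delta^2}{\gamma^2}\,\ell\,(S+2)=\frac{\ell^3(S+2)}{4N^2}\le\frac N4 .
$$

*Conclusion.* By the inequalities of Pinsker and Jensen,

$$
\frac1N\sum_{j=1}^N\mathbb E_j[T_j]\le\frac TN+T\sqrt{\frac1{2N}\sum_{j=1}^N\mathrm{KL}_j}\le\Big(\frac14+\frac1{\sqrt8}\Big)T .
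$$

As $\mathbb P[G]\ge\frac34$, the average over $j$ of $\mathbb E_j[\mathbb I_G\,(T-T_j)]$ is at least $T/8$. Hence some $\mathcal E(\mathbf w,j)$ has regret at least $\Delta T/8=T/(1152N)$. Finally, $N\le2\ell(S+2)^{1/3}$. ∎

### 4.2 Smooth – Transparent/Full Feedback

#### 4.2.1 A $\sqrt T+T/S$ Upper Bound

We first solve an abstract problem with *one-sided feedback*. There are $K$ actions, and rewards $r_t(j)\in[0,1]$ are fixed in advance. Playing $j$ in round $t$ reveals $r_t(1),\dots,r_t(j)$. For a set $D$ of rounds, write $X_D(j)=\sum_{t\in D}r_t(j)$. For a distribution $p$ on the actions, write $\langle p,X\rangle=\sum_jp(j)X(j)$.

**The race.** This routine plays two actions on an interval of rounds. We call the larger action *high* and the smaller one *low*. While playing high, it sees the rewards of both.

> **Race** (two actions, an interval of $n$ rounds)
>
> Choose one of the following rules by a fair coin.
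>
> - *Probe.* Draw $s$ uniformly from $\{0,\dots,n-1\}$ and play low for $s$ rounds. Then play high until its total reward since the switch is strictly below that of low. Play low afterwards.
> - *Retreat.* Draw $H$ uniformly from $(0,n)$. Play high until its total reward is at least $H$ below that of low. Play low afterwards.

**Lemma 4.** *A race between $i$ and $j$ on an interval $D$ switches at most twice. Its expected reward is at least*

$$
\frac{X_D(i)+X_D(j)}2+\frac{\big(X_D(i)-X_D(j)\big)^2}{4|D|}-1 .
$$

*Proof.* The number of switches is clear. Let $n=|D|$, and let $Y_t$ be the reward of high minus that of low over the first $t$ rounds. Then $Y_0=0$ and $|Y_t-Y_{t-1}|\le1$. Put

$$
Y=Y_n,\qquad m=-\min_{0\le t\le n}Y_t\in[0,n],\qquad h=Y+m\ge0 .
$$

We measure gains relative to always playing low.

The probe gains at least $-1$ for every $s$. For each integer $0\le z<h$, let $s_z$ be the last time at which $Y_{s_z}\le z-m$. Since $Y_n=h-m$, we have $s_z<n$. These times are distinct, because $Y_{s_z+1}\le z+1-m$. A probe with $s=s_z$ never abandons high, and so gains $Y-Y_{s_z}\ge h-z$. Thus the probe's expected gain is at least

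$$
\frac1n\sum_{0\le z<h}(h-z)-1\ \ge\ \frac{(Y+m)^2}{2n}-1 .
$$

The retreat gains $Y$ if $H>m$, and at least $-H-1$ if $H\le m$. Its expected gain is at least

$$
\Big(1-\frac mn\Big)Y-\frac{m^2}{2n}-1 .
$$

The terms involving $m$ cancel when the two bounds are added. Their average is $Y/2+Y^2/(4n)-1$. ∎

**Layers.** Fix $L\ge1$ and a batch length $\tau=2^L$. Set $a_k=2^{-k-1}$ for $0\le k<L$, and $a_L=2^{-L}$. These numbers sum to one.

Given a distribution $p$ on the actions, cut $(0,1]$ from left to right into intervals of lengths $a_0,\dots,a_L$. Let $\pi_k$ be the image, under the quantile function of $p$, of the uniform distribution on interval $k$. Then

$$
p=\sum_{k=0}^La_k\pi_k,\qquad\pi_0\le2p,\qquad\max\operatorname{supp}\pi_k\le\min\operatorname{supp}\pi_{k+1}.\tag{3}
$$

**The schedule.** Let $\mathcal D_k$ be the partition of a batch into $2^k$ equal intervals. Draw a uniform round $s$ of the batch, and let $D_k\in\mathcal D_k$ be the interval containing it. Define

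$$
A_k=D_k\setminus D_{k+1},\qquad O_k=D_{k+1}\qquad(0\le k<L),\qquad O_L=\{s\}.
$$

The intervals $A_0,\dots,A_{L-1},\{s\}$ partition the batch. For $k<L$, both $A_k$ and $O_k$ are uniformly distributed on $\mathcal D_{k+1}$. For every $k\le L$, we have $|O_k|=a_k\tau$, and each round belongs to $O_k$ with probability $a_k$.

> **Observe-or-Race** (batch length $\tau=2^L$, learning rate $\eta=1/(32\tau)$)
>
> Start with $p$ uniform. In each batch:
>
> 1. Compute the layers of $p$. Independently draw $s$, a fair bit $\chi$, and actions $J_k\sim\pi_k$ and $J'_k\sim p$ for $k<L$.
> 2. In round $s$, play the top action $K$.
> 3. On each $A_k$, play $J_k$ if $\chi=1$, and race $J_k$ against $J'_k$ if $\chi=0$.
> 4. For $k\le L$ and $j\in\operatorname{supp}\pi_k$, set
> $$\hat X_k(j)=\frac{2\chi}{a_k}\Big(X_{O_k}(j)-\langle\pi_0,X_{O_k}\rangle\Big).$$
> 5. Set $\hat X(j)=\sum_k\frac{a_k\pi_k(j)}{p(j)}\hat X_k(j)$. Multiply each $p(j)$ by $e^{\eta\hat X(j)}$ and normalize.

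Step 4 uses only observed rewards. If $\chi=0$, the estimate is zero. If $\chi=1$, every action played during $O_k$ is either $K$ or some $J_{k'}$ with $k'>k$. By (3), this action reveals all actions in the supports of $\pi_k$ and $\pi_0$.

**Proposition 1.** *Under one-sided feedback, Observe-or-Race switches at most $(3L+1)\lceil T/\tau\rceil$ times. Its expected regret against any action is at most*

$$
32\,\tau\ln K+(L+1)\lceil T/\tau\rceil .
$$

In particular, taking $\tau$ of order $\sqrt T$ makes regret plus switches $O(\sqrt T\log(KT))$.

*Proof.* Complete the last batch with rounds in which all rewards are zero. Each batch consists of at most $3L+1$ runs of a constant action, which bounds the switches.

Fix a batch and condition on the past, so that $p$ is fixed. Let $X(j)\in[0,\tau]$ be the total reward of $j$ in the batch, and define

$$
\Phi=\sum_{k<L}\ \sum_{D\in\mathcal D_{k+1}}\ \sum_{i,j}p(i)\,\pi_k(j)\,\big(X_D(j)-X_D(i)\big)^2 .
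$$

We show that $\Phi$ controls both the bonus from the races and the variance of the estimates.

*The reward of a batch.* If $\chi=1$, the expected reward is at least

$$
\sum_{k<L}a_k\langle\pi_k,X\rangle=\langle p,X\rangle-a_L\langle\pi_L,X\rangle\ge\langle p,X\rangle-1 .
$$

If $\chi=0$, apply Lemma 4 on each $A_k$. The linear terms have total expectation

$$
\frac12\sum_{k<L}a_k\big(\langle\pi_k,X\rangle+\langle p,X\rangle\big)\ge\langle p,X\rangle-1 .
$$

Each $D\in\mathcal D_{k+1}$ equals $A_k$ with probability $a_k$ and has length $a_k\tau$. The quadratic terms therefore have total expectation $\Phi/(4\tau)$. The constant terms sum to $-L$. Averaging over $\chi$ gives

$$
\mathbb E[\text{reward of the batch}]\ge\langle p,X\rangle+\frac{\Phi}{8\tau}-\frac L2-1.\tag{4}
$$

*The estimates.* We have $|\hat X_k(j)|\le2\tau$ and $\mathbb E[\hat X_k(j)]=X(j)-\langle\pi_0,X\rangle$. By (3), $\hat X(j)$ is a convex combination of the $\hat X_k(j)$, with coefficients determined by $p$. Hence

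$$
|\hat X(j)|\le2\tau,\qquad\mathbb E\big[\hat X(j)-\langle p,\hat X\rangle\big]=X(j)-\langle p,X\rangle.\tag{5}
$$

Jensen's inequality gives $\langle p,\hat X^2\rangle\le\sum_ka_k\langle\pi_k,\hat X_k^2\rangle$. For $k<L$,

$$
\begin{aligned}
a_k\,\mathbb E\langle\pi_k,\hat X_k^2\rangle
&=2\sum_{D\in\mathcal D_{k+1}}\sum_j\pi_k(j)\big(X_D(j)-\langle\pi_0,X_D\rangle\big)^2\\
&\le4\sum_{D\in\mathcal D_{k+1}}\sum_{i,j}p(i)\,\pi_k(j)\big(X_D(j)-X_D(i)\big)^2,
\end{aligned}
$$

where we used Jensen's inequality again and $\pi_0\le2p$. The term $k=L$ is at most $a_L\cdot2\tau^2=2\tau$. Therefore

$$
\eta\,\mathbb E\langle p,\hat X^2\rangle\le\eta\,(4\Phi+2\tau)=\frac{\Phi}{8\tau}+\frac1{16}.\tag{6}
$$

*Summing over batches.* Use a superscript $n$ for the batch. Since $|\eta\hat X|\le1$, the inequality $e^x\le1+x+x^2$ gives

$$
\ln\langle p,e^{\eta\hat X}\rangle\le\eta\langle p,\hat X\rangle+\eta^2\langle p,\hat X^2\rangle .
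$$

Telescoping the logarithm of the total weight yields, for every action $j$,

$$
\sum_n\big(\hat X^{(n)}(j)-\langle p^{(n)},\hat X^{(n)}\rangle\big)\le\frac{\ln K}\eta+\eta\sum_n\big\langle p^{(n)},(\hat X^{(n)})^2\big\rangle .
$$

Take expectations and apply (5) and (6). Then use (4) to pass from $\langle p^{(n)},X^{(n)}\rangle$ to the algorithm's reward. The terms $\Phi^{(n)}/(8\tau)$ cancel. What remains is $32\tau\ln K$, plus $\frac L2+\frac{17}{16}\le L+1$ per batch. ∎

**Theorem 6.** *Let $S\ge16\ell$. In $\sigma$-smooth adversarial environments with transparent feedback, some algorithm has $C_T\le S$ and*

$$
R_T=O\Big(\Big(\sqrt T+\frac{T\log T}S\Big)\log\frac T\sigma\Big).
$$

*Proof.* Use the grid $\mathcal X_K$ with $K=\lceil T/\sigma\rceil$, which costs at most $1$, and the rewards $r_t=(1+\mathrm{Util}_t)/2$. The feedback is one-sided. After a win the learner knows $(V_t,M_t)$, and after a loss it knows that all lower bids also lose.

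Let $\tau=2^L$ be the smallest power of two that is at least $\max\{\sqrt T,\,8\ell T/S\}$. Then $2\le\tau\le T$, so $L<\ell$ and $\lceil T/\tau\rceil\le2T/\tau$. Apply Proposition 1 conditionally on the sequence $(V_t,M_t)_{t\le T}$. The number of changes is at most $6\ell T/\tau\le S$. The regret is at most $1+64\tau\ln K+4\ell T/\tau$, which has the claimed order. ∎

The proof needs $M_t$ only after a win, so it suffices to tell the winner the runner-up's bid.

It also shows that Theorem 5 depends on the valuations being unknown. If $V_t$ were revealed after every round, semi-transparent feedback would determine the utility of all *higher* bids. Proposition 1, with the order reversed, would then give the bound of Theorem 6.

#### 4.2.2 A $\sqrt T+T/S$ Lower Bound

**Theorem 7.** *Let $\sigma\le\frac12$. With full feedback, every $S$-limited algorithm has $R_T\ge\max\{\sqrt T,\,T/S\}/4608$ in some $\sigma$-smooth adversarial environment.*

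*Proof.* Let $\psi(b)=\frac1{12}\min\{(b-\frac16)_+,\frac16\}$, which takes values in $[0,\frac1{72}]$. Put $m=\min\{T,32S^2\}$ and $n=\lfloor T/m\rfloor$. Draw independent uniform signs $\epsilon_1,\dots,\epsilon_m$. Given the signs, the rounds are independent. Epoch $e$ consists of $n$ rounds with law $\mu_{0,\epsilon_e\psi}$, and any leftover rounds have law $\mu_{0,0}$.

By Lemma 3(1), the better of the bids $\frac16$ and $\frac13$ earns $\frac T{18}+\frac n{72}(\sum_e\epsilon_e)_+$ in conditional expectation. Khintchine's inequality gives $\mathbb E(\sum_e\epsilon_e)_+\ge\sqrt{m/8}$.

The learner earns at most $\frac T{18}+\mathbb E\sum_e\sum_{t\in e}\epsilon_e\psi(B_t)$. If $F_e$ is its first bid in epoch $e$, then

$$
\sum_{t\in e}\epsilon_e\psi(B_t)\le n\,\epsilon_e\psi(F_e)+\frac{n-1}{72}\,\mathbb I\{\text{the bid changes within epoch }e\}.
$$

The first term has mean zero, because $F_e$ is independent of $\epsilon_e$. The regret, averaged over the signs, is thus at least

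$$
\frac1{72}\Big(n\sqrt{m/8}-(n-1)S\Big).
$$

If $32S^2\le T$, this is at least $nS/72\ge T/(4608S)$, and $T/S\ge\sqrt T$. Otherwise $n=1$, so it equals $\sqrt{T/8}/72$, and $T/S<\sqrt{32T}$. The claim follows in both cases. ∎

### 4.3 A Unit Cost per Change

**Corollary 1.** *Fix $\sigma\in(0,1/66]$, and measure performance by $R_T+\mathbb E[C_T]$, with no budget. Against a $\sigma$-smooth adversary, the minimax value is $\tilde\Theta(T^{3/4})$ with semi-transparent or bandit feedback. In the other fourteen settings it equals the unconstrained minimax regret, up to logarithmic factors.*

*Proof.* For the upper bounds, take $S$ of order $T^{1/3}\ell$ in Theorem 1, $T^{3/4}$ in Theorem 4 and $\sqrt T\,\ell$ in Theorem 6, and use Theorem 3 as stated. The linear upper bounds are trivial. The lower bounds of [1] still apply, since $C_T\ge0$.

It remains to prove the $T^{3/4}$ lower bound. Suppose an algorithm guarantees $R_T+\mathbb E[C_T]\le R$ with semi-transparent feedback, for an integer $R\ge1$. In each environment $\mathcal E(\mathbf w,0)$, one fixed bid is optimal in every round. There $R_T\ge0$, and so $\mathbb E[C_T]\le R$. The proof of Theorem 5 uses the budget only in these environments. Hence $R\ge T/(2304\,\ell\,(R+2)^{1/3})$, which gives $R=\Omega\big((T/\log T)^{3/4}\big)$. ∎

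## 5 Conclusion

Against a smooth oblivious adversary, the $\sqrt T$ guarantee of [1] for transparent auctions can be achieved, up to logarithms, with about $\sqrt T$ bid changes, and fewer do not suffice. The $T^{2/3}$ guarantee for semi-transparent auctions admits no polynomial saving in bid changes. Telling the winner the runner-up's bid is enough to move from the second regime to the first.

Our bounds leave logarithmic gaps, and we have not optimized their dependence on $\sigma$. In particular, we do not know whether the $\log T$ factor multiplying the number of batches in Proposition 1 is necessary.
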